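# Memory Limits on Coherent In-Network Spectrum Estimation of Weak Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed LMS estimates the spectrum of a source by minimizing a sum of per-sensor costs, which ignores correlations between sensors. This paper determines, up to logarithmic factors, when those correlations become usable for a weak source. There are $J$ sensors spread evenly over an $n\times n$ grid. Each stores $M$ bits and observes a common short-memory Gaussian source through an unknown flat Gaussian channel, at signal-to-noise ratio $\rho$. Information travels one hop per sample. For $\rho\le J^{-3}$ and $M\le n$, we prove that no algorithm can distinguish the common source from $J$ independent copies of it until the number of samples $T$ reaches the order of $n/(\rho^2MJ\log J)$. Until then, a sum of per-sensor statistics estimates the source's autoregressive coefficient as accurately, up to a constant, as any such algorithm. Conversely, if $M$ is at least a constant times $\log T$, an explicit algorithm reduces the squared error by a factor of order $J$ once $T$ exceeds this threshold by a factor $O(\log^2J\log T)$. A fusion center obtains the same gain after $O(\log J/(\rho^2J))$ samples. Keeping pace with it therefore takes memory per sensor proportional to the network diameter, up to logarithmic factors, even for a scalar parameter.**

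***Index Terms*—Distributed estimation, LMS algorithm, memory lower bounds, spectrum estimation, wireless sensor networks (WSNs).**

## I. Introduction

In-network processing aims at the accuracy of a fusion center (FC) with simple sensors that talk only to their neighbors. The distributed (D-) LMS algorithm of Schizas, Mateos and Giannakis [1] is built on these terms: each sensor keeps a few vectors and performs single-hop exchanges as the samples arrive. Its motivating application is to estimate the autoregressive (AR) coefficients of a source that reaches the sensors through unknown channels [1, Remark 1].

Later work analyzed the steady-state error of D-LMS [2], and compared primal-dual recursions with diffusion [3]. These recursions and their centralized benchmark all minimize a *separable* cost, in which each term involves the data of one sensor. In the spectral application, however, all sensors hear the same waveform. Adding their samples with the correct signs would give an array gain that such a cost does not see. How far the design of [1] can be improved thus depends on how fast simple sensors can learn those signs.

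For a white source and an FC, this is the spiked covariance problem, whose detection threshold is known [4]. Power iterations solve it over networks [5], and on one processor with nearly linear memory [6], [7]. Lower bounds in terms of total memory are available for sparse correlations [8]–[10] and for tensor problems [11]. The communication needed to estimate a correlation is also known [12]. Neither resource is the obstacle here. Our own algorithm needs only $O(J)$ words on a single processor, and $O(1)$ words per link and sample in a network. The obstacle is that a sample must be remembered until information from distant sensors arrives.

The present paper quantifies this obstacle for arbitrary nonlinear, adaptive and randomized algorithms. On a planar grid with flat Gaussian channels and a polynomially weak source, we show that $M\le n$ bits per sensor delay coherent processing by a factor $n/M$, up to logarithms, where $n-1$ is the diameter. The lower bound is a total variation estimate, so it covers every detection and estimation task at once. We know of no earlier bound of this kind involving the diameter. The closest result is that of Dagan and Shamir [9], which concerns total memory and a single correlated pair, and likewise assumes polynomially weak correlation.

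Section II gives the model and two benchmarks. Section III constructs the coherent estimator, and Section IV presents the lower bound. Section V concludes, and the proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\langle\cdot,\cdot\rangle$ the entrywise inner product, and TV the total variation distance. Logarithms are natural. We write $f\lesssim g$ for $f\le Cg$. Constants, and the meaning of "large $J$," depend only on the number $\Lambda$ in a2). Constants $C_\delta$ may also depend on $\delta$.

## II. Preliminaries and Problem Statement

The network and its data are as follows.

**a1)** *There are $n\times n$ cells, where $n\ge2$ is a power of two, and $m$ sensors per cell, so that $J=mn^2$. The distance $d(j,k)$ between two sensors is the $\ell_\infty$ distance between their cells.*

**a2)** *Sensor $j$ observes*

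$$x_j(t)=\sqrt\rho\,c_j\theta(t)+\epsilon_j(t).\tag{1}$$

*The unknown gains $c_j$ and the noise samples $\epsilon_j(t)$ are i.i.d. $\mathcal N(0,1)$ and independent of $\theta$. The source $\theta$ is zero-mean, stationary and Gaussian. Its autocorrelation satisfies $\phi(0)=1$ and $\sum_l(1+|l|)|\phi(l)|\le\Lambda$, for a fixed $\Lambda\ge7$.*

This is the model in [1, eq. (4)] with one-tap channels. Every stable unit-variance Gaussian AR source satisfies a2) for some $\Lambda$. The parameter of interest is $\alpha:=\phi(1)$, which is the coefficient of an AR(1) source with $\phi(l)=\alpha^{|l|}$. The condition $\Lambda\ge7$ admits all such sources with $|\alpha|\le1/2$.

**a3)** *An $M$-bit algorithm keeps a state $Z_j(t)\in\{0,1\}^M$ at each sensor, updated as*

$$Z_j(t)=f_{j,t}\big(\{Z_k(t-1),x_k(t)\}_{d(j,k)\le1},\,U\big).$$

*The measurable maps $f_{j,t}$ are arbitrary. The shared random seed $U$ is independent of the data and determines the initial states. The output is any function of $U$ and the final network state $Z(T)$.*

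*Remark 1 (Scope of the Model):* The maps may depend on $\rho$, $T$ and the topology, and additive link noise can be included in $U$. Cells whose side is at least twice the radio range accommodate the two exchanges in each D-LMS iteration. Thus a3) includes D-LMS with finite-length registers. The lower bound below also covers networks with *at most* $m$ sensors per cell (with $J:=mn^2$), since an algorithm can ignore sensors.

For an AR(1) fit, the cost in [1] is $\sum_jE[(x_j(t)-s\,x_j(t-1))^2]$. Sensing noise shrinks its minimizer to about $\rho\alpha$. Rescaling the empirical cross term gives the separable estimator

$$\hat\alpha_{\rm sep}:=\frac1{\rho J(T-1)}\sum_{j=1}^J\sum_{t=2}^Tx_j(t)x_j(t-1).$$

We will compare (1) with a model that has no spatial correlation,

$$x_j(t)=\sqrt\rho\,\theta_j(t)+\epsilon_j(t),\tag{2}$$

where the $\theta_j$ are independent copies of $\theta$. Define

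$$T_c:=\frac1{\rho^2J},\qquad e_{\rm sep}:=\sqrt{T_c/T},\qquad e_{\rm coh}:=e_{\rm sep}/\sqrt J.$$

The following benchmarks are established by standard arguments in Appendix A.

**Lemma 1:** *Let $\rho\le1/J$ and $T\ge T_c$.*

*i) Under (1), $E(\hat\alpha_{\rm sep}-\alpha)^2\lesssim e_{\rm sep}^2$ whenever $T\le\rho^{-2}$.*

*ii) For every estimator with access to all samples, some AR(1) source with $|\alpha|\le1/2$ gives $\Pr[|\hat\alpha-\alpha|\ge e/20]\ge0.45$. Here $e=e_{\rm coh}$ under (1), even if the gains are known, and $e=e_{\rm sep}$ under (2).*

In the range of i), computing $\hat\alpha_{\rm sep}$ to negligible rounding error takes $O(\log T)$ bits per sensor (Appendix B). Our question is how large $T$ must be before an $M$-bit algorithm can improve on $e_{\rm sep}$.

## III. A Coherent In-Network Estimator

### A. Algorithm Construction

The algorithm combines a sign-quantized streaming power method [6], [7] with the H-tree used for clock distribution [13]. Split the sensors into two halves of equal size, one *active* and one *listening*. Active sensors hold weights $w_j\in\{\pm1\}$ and form the beam

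$$y(t):=\sqrt{2/J}\sum_{j\ {\rm active}}w_jx_j(t).$$

The H-tree gives all summands the same delay. It delivers every $y(t)$ to every sensor by time $t+2n$, using $O(1)$ words per sensor.

To learn its own sign, a listener must keep $x_j(t)$ until $y(t)$ arrives. With a buffer of $h\le n$ words, it does so for the first $h$ samples in each frame of $3n$ iterations.

**Algorithm 1: Blind coherent estimation**

1. Initialize all weights to one.
2. Repeat $O(\log J)$ times:
   - Each listener accumulates $\sum_t y(t)x_j(t)$ over $N_s=O(T_c)$ fresh buffered samples, and sets $w_j$ to the sign of the sum.
   - The two halves exchange roles.
3. Freeze the weights. From the next $\lceil T/2\rceil$ beam samples, compute the averages $\hat\phi_0$ of $y^2(t)$ and $\hat\phi_1$ of $y(t)y(t-1)$.
4. Output $\hat\alpha=\hat\phi_1/(\hat\phi_0-1)$.

### B. Performance Analysis

The parameters are specified in Appendix B, which proves the following.

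**Proposition 1:** *Assume a1), a2) and $\rho\le1/J$, and fix $\delta\in(0,1)$. If $J\ge C_\delta$, $M\ge C_\delta\log T$ and*

$$T\ge C_\delta\Big(1+\frac{n\log T}{M}\Big)T_c\log J,\tag{3}$$

*then Algorithm 1 can be run as an $M$-bit algorithm, and $|\hat\alpha-\alpha|\le C_\delta e_{\rm coh}$ with probability at least $1-\delta$. At an FC, (3) can be replaced by $T\ge C_\delta T_c\log J$.*

By Lemma 1, this error has the best possible order. The term $n\log T/M$ arises because most training samples are discarded. We show next that no way of compressing or routing them avoids the factor $n/M$, beyond logarithms.

## IV. Limits of In-Network Processing

### A. Information Retained by the Network

The algorithm is examined over blocks of $\tau:=\lceil J^{3/2}\rceil$ samples. Put

$$B:=MJ,\qquad G:=MJ/n.$$

Let $\mathbf R$ be the $\tau\times\tau$ autocorrelation matrix of the source, and $\mathbf X\in\mathbb R^{J\times\tau}$ the data of one block. To first order in $\rho$, the likelihood depends on the data through

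$$\mathbf S:=\mathbf X\mathbf R\mathbf X^T-\tau\mathbf I.$$

Appendix C bounds how much of $\mathbf S$ survives in the network state.

**Lemma 2:** *Assume a1), a3) and $M\le n$. Fix the seed and the state at the start of a block, and let $\mathbf X$ have i.i.d. $\mathcal N(0,1)$ entries. Let $Z$ be the state at the end of the block, $p(z):=\Pr[Z=z]$, and $\hat{\mathbf S}(z):=E[\mathbf S\mid Z=z]$. Then, for every matrix $\boldsymbol\Delta$,*

$$E\langle\hat{\mathbf S},\boldsymbol\Delta\rangle^2\lesssim\tau\|\boldsymbol\Delta\|_F^2,\qquad E\|\hat{\mathbf S}\|_F^2\lesssim\tau B,\qquad\|E\hat{\mathbf S}^2\|\lesssim\tau G.\tag{4}$$

*Moreover, $\|\hat{\mathbf S}(z)\|_F\lesssim\tau$ whenever $p(z)\ge e^{-2B}$.*

The first two bounds use only the total memory, and are of the kind found in [11], [14]. The third uses the geometry. It says that, in effect, only $G$ sensors per sample can be correlated with any given beam, whereas an FC can correlate all $J$.

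An adaptive algorithm may choose what to retain according to what it has already learned. The next lemma, proved in Appendix D, accounts for this. Let $\mathcal C:=\{\mathbf c:\|\mathbf c\|^2\le4J\}$, and write $E_{b-1}$ for expectation given the past.

**Lemma 3:** *Let $\mathbf A_1,\dots,\mathbf A_N$ be symmetric $J\times J$ martingale differences on a finite probability space. Suppose that $\|\mathbf A_b\|_F\le a\lesssim J^{-3/2}$ and that, for all $\boldsymbol\Delta$,*

$$E_{b-1}\langle\mathbf A_b,\boldsymbol\Delta\rangle^2\le\eta\|\boldsymbol\Delta\|_F^2,\quad E_{b-1}\|\mathbf A_b\|_F^2\le\eta B,\quad\|E_{b-1}\mathbf A_b^2\|\le\eta G.\tag{5}$$

*For an independent $\mathbf c\sim\mathcal N(\mathbf 0,\mathbf I)$, define*

$$L_b:=E_{\mathbf c}\Big[\prod_{i\le b}\big(1+\langle\mathbf c\mathbf c^T-\mathbf I,\mathbf A_i\rangle\big)\,\Big|\,\mathbf c\in\mathcal C\Big].$$

*There is an absolute constant $\kappa_0\in(0,1)$ such that, for large $J$, $N\eta\le\kappa_0/(G\log J)$ implies $E|L_N-1|\lesssim(\log J)^{-1/2}$.*

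### B. Indistinguishability and Its Consequences

Lemmas 2 and 3 lead to the main result (Appendix E).

**Proposition 2:** *There are constants $\kappa\in(0,1)$ and $C$ for which the following holds. Assume a1)–a3), $\rho\le J^{-3}$, $M\le n$ and*

$$T\le\frac{\kappa\,n}{M\log J}\,T_c.\tag{6}$$

*Then the laws of $(U,Z(T))$ under (1) and under (2) are within TV distance $C/\sqrt{\log J}$.*

In particular, every test between the two models has error probabilities summing to $1-o(1)$. Transferring Lemma 1 ii) from (2) to (1) gives the consequence for estimation.

**Corollary 1:** *Under the conditions of Proposition 2, let $T\ge T_c$ and let $J$ be large. For every $M$-bit algorithm, there is an AR(1) source with $|\alpha|\le1/2$ such that, under (1),*

$$\Pr\big[|\hat\alpha-\alpha|\ge e_{\rm sep}/20\big]\ge2/5.$$

Since (6) implies $T\le\rho^{-2}$, Lemma 1 i) shows that the separable estimator attains this order throughout the range.

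*Remark 2 (Tightness):* Suppose $\rho\le J^{-3}$ and $C_\delta\log T\le M\le n$. The thresholds (3) and (6) then differ by a factor $O(\log^2J\log T)$. Below (6), the squared error $e_{\rm sep}^2$ cannot be improved by more than a constant. Above (3), it can be improved by a factor of order $J$, and no further.

*Remark 3 (Memory Needed to Match an FC):* Let $\rho\le J^{-3}$, $\delta<2/5$ and $T=2C_\delta T_c\log J$. By Proposition 1, $O(n\log T)$ bits per sensor suffice for error $O(e_{\rm coh})$ with probability $1-\delta$. By Corollary 1, $\Omega(n/\log^2J)$ bits are necessary. With one sensor per cell and $\rho=J^{-3}$, the requirement is $\sqrt J$ bits per sensor, up to powers of $\log J$.

## V. Concluding Remarks

For a weak source with unknown channels, the separable cost of D-LMS forgoes a factor of order $J$ in squared error. We showed that small-memory sensors on a planar grid cannot recover any growing part of this factor for about $n/M$ times the period an FC needs. Within logarithmic factors of that time, they can recover all of it.

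Two gaps remain. The lower bound is proved for $\rho\le J^{-3}$, whereas the algorithm works up to $\rho=1/J$. The logarithmic factors between (3) and (6) are also unresolved.

## Appendix

### A. Proof of Lemma 1

Given $\mathbf c$, the data are Gaussian with covariance $\mathbf I+\rho\boldsymbol\Gamma\otimes\mathbf R_T$. Here $\mathbf R_T$ is the $T\times T$ autocorrelation matrix, while $\boldsymbol\Gamma=\mathbf c\mathbf c^T$ under (1) and $\boldsymbol\Gamma=\mathbf I$ under (2). Two facts will be used repeatedly.

*F1:* Every autocorrelation matrix has norm at most $\Lambda$. If its time axis is cut at $k$ points, the entries joining different pieces have total square at most $k\sum_l|l|\phi^2(l)\le k\Lambda$.

*F2:* Zero-mean Gaussian laws with covariances $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2\succeq\mathbf I$ are within TV distance $\|\mathbf D\|_F/2$, where $\mathbf D:=\boldsymbol\Sigma_1-\boldsymbol\Sigma_2$. Indeed, their symmetrized divergence is $\frac12\operatorname{tr}(\boldsymbol\Sigma_1^{-1}\mathbf D\boldsymbol\Sigma_2^{-1}\mathbf D)\le\frac12\|\mathbf D\|_F^2$, and Pinsker's inequality applies.

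For i), the conditional mean of $\hat\alpha_{\rm sep}$ is $\alpha\|\mathbf c\|^2/J$. Its mean-square distance from $\alpha$ is at most $2/J\le2e_{\rm sep}^2$. The double sum defining $\hat\alpha_{\rm sep}$ is a quadratic form of norm at most one. Its conditional variance is therefore at most

$$2\|\mathbf I+\rho\mathbf c\mathbf c^T\otimes\mathbf R_T\|_F^2\lesssim T(J+\rho^2\|\mathbf c\|^4).$$

Averaging over $\mathbf c$ and normalizing proves i).

For ii), compare $\alpha=0$ with $\alpha=e/10$. The autocorrelation matrices differ by at most $e\sqrt T/5$ in Frobenius norm. By F2, the TV distance is at most $e\rho\sqrt T\,E\|\boldsymbol\Gamma\|_F/10=1/10$, even when $\mathbf c$ is revealed. The two probabilities of an error of at least $e/20$ thus sum to at least $0.9$. □

### B. Proof of Proposition 1

Set $b_0:=\delta/8$ and $N_s:=\lceil KT_c\rceil$, where $K\ge1$ will depend only on $\delta$. Use $i_*:=\lceil\log_2(\sqrt J/b_0)\rceil$ training stages. Note that $T\ge T_c\ge1/\rho\ge J$.

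*Routing and timing.* Number the cells by $\{1,\dots,n\}^2$. A level-$l$ node is a cell whose coordinates are both odd multiples of $2^l$. The root is $(n/2,n/2)$. A level-0 node $(i,i')$ sums the weighted samples from the cells $\{i,i+1\}\times\{i',i'+1\}$.

Each nonroot level-$l$ node has a unique level-$(l+1)$ parent at offset $(\pm2^l,\pm2^l)$. It pipelines its sum to that parent, first horizontally and then vertically. All these paths have length $2^{l+1}$, so the summands remain aligned and reach the root with delay $n-2$.

The horizontal segments in a given row belong to a single level, as do the vertical segments in a given column. Paths of the same level with different parents are disjoint. Each cell therefore lies on at most eight paths. A shortest-path tree broadcasts the result with one more word per sensor, so the total delay is at most $2n$.

With words of $\omega=O(\log T)$ bits, take $h:=\min\{n,\lfloor M/(2\omega)\rfloor\}$. Training lasts

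$$3n\,i_*\lceil N_s/h\rceil\lesssim i_*N_s(1+n\omega/M)$$

iterations, which is at most $T/4$ by (3). Step 3 then finishes by time $T$. At an FC, training takes only $i_*N_s$ iterations.

*Training.* We first use exact arithmetic. Write $y(t)=\sqrt\rho\,\beta\theta(t)+\xi(t)$, where $\beta:=\sqrt{2/J}\sum_{\rm active}w_jc_j$ and $\xi$ is standard white Gaussian noise. Initially $\beta\sim\mathcal N(0,1)$. By the Gaussian density bound and Chebyshev's inequality, the following all hold except with probability $\delta/8+O(i_*/J)$:

- Initially $|\beta|\ge b_0$, and $\|\mathbf c\|^2\le4J$.
- At least a quarter of the gains in each half satisfy $|c_j|\ge1$.
- In each stage, the vector $\boldsymbol\theta$ of source samples used satisfies $N_s/2\le\|\boldsymbol\theta\|^2\le2N_s$.

Condition on such gains and such a source path. Consider a stage that starts with $|\beta|\ge b$, and condition on all earlier noise. Since $\rho N_s\ge K$, Chebyshev's inequality gives

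$$\|\boldsymbol\xi\|^2\le2N_s,\qquad|\langle\boldsymbol\xi,\boldsymbol\theta\rangle|\le\tfrac12\sqrt\rho\,|\beta|\,\|\boldsymbol\theta\|^2$$

except with probability $O(1/J+1/(Kb^2))$. As $\rho\beta^2\le4$, we then have $\|\mathbf y\|\lesssim\sqrt{N_s}$. Hence $\lambda:=\sqrt\rho\,\langle\mathbf y,\boldsymbol\theta\rangle/\|\mathbf y\|$ satisfies $|\lambda|\gtrsim b\sqrt{K/J}$.

Given $\mathbf y$, the listeners' sums divided by $\|\mathbf y\|$ are independent $\mathcal N(\lambda c_j,1)$ variables. Thus $E[w_jc_j]=c_j\operatorname{erf}(\lambda c_j/\sqrt2)$. These terms all have the sign of $\lambda$, and those with $|c_j|\ge1$ have magnitude $\gtrsim\min\{1,|\lambda|\}$. The next overlap $\beta'$ therefore satisfies

$$|E\beta'|\ge\kappa_1\min\{\sqrt J,\sqrt K\,b\},\qquad\operatorname{Var}\beta'\le8,$$

for a constant $\kappa_1\in(0,1]$. If $K\ge16/\kappa_1^2$, then $|\beta'|\ge\min\{2b,\kappa_1\sqrt J/2\}$, except with probability $O(1/J+1/(Kb^2))$.

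After $i_*$ stages, $|\beta|\ge\kappa_1\sqrt J/2$. The total failure probability is $\delta/8+O(i_*/J+1/(Kb_0^2))$, which is below $\delta/2$ for large $K$ and $J$.

*Estimation.* In Step 3, $\xi$ is independent of the source, the gains and the weights. The empirical auto- and cross-correlations of $\theta$ and $\xi$ at lags $0$ and $\pm1$ each have variance $O(1/T)$. Since $\rho\beta^2\le4$, outside a further event of probability $\delta/4$,

$$|\hat\phi_0-1-\rho\beta^2|+|\hat\phi_1-\rho\beta^2\alpha|\lesssim(\delta T)^{-1/2}.$$

Now $\rho\beta^2\gtrsim\rho J$ and $\rho J\sqrt T\ge\sqrt J$. For $J\ge C_\delta$, taking the ratio gives $|\hat\alpha-\alpha|\le C_\delta/(\rho J\sqrt T)=C_\delta e_{\rm coh}$.

*Finite precision.* By a fourth-moment bound, all samples have magnitude at most $T$ except with probability $O(T^{-2})$. All stored sums then have magnitude $O(T^5)$. Round them to multiples of $T^{-10}$, which takes $O(\log T)$ bits per word. As long as the weights agree with those of the exact run, each accumulator is within $O(T^{-6})$ of its exact value.

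A listener's exact sum is conditionally Gaussian with standard deviation $\|\mathbf y\|$, and $\Pr[\|\mathbf y\|<1]\le0.7^{N_s}$. A union bound shows that rounding changes some weight with probability $O(T^{-4}+i_*0.7^{N_s})$. For large $J$, these exceptional events have total probability below $\delta/4$. Outside them, the rounding error in $\hat\phi_0$ and $\hat\phi_1$ is negligible. The same word length gives $\hat\alpha_{\rm sep}$ to within $O(T^{-6})$ on the event that the samples are bounded by $T$. □

### C. Proof of Lemma 2

*First two bounds.* For symmetric $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|_F=1$, the variable $\langle\mathbf S,\boldsymbol\Delta\rangle$ is a centered Gaussian quadratic form with matrix $\boldsymbol\Delta\otimes\mathbf R$. Diagonalizing this matrix gives

$$E\langle\mathbf S,\boldsymbol\Delta\rangle^2\le2\Lambda^2\tau,\qquad\log Ee^{\lambda\langle\mathbf S,\boldsymbol\Delta\rangle}\le2\lambda^2\Lambda^2\tau\quad\text{for }0\le\lambda\le\frac1{4\Lambda}.$$

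Conditioning does not increase second moments, and symmetrizing $\boldsymbol\Delta$ does not increase its norm. This proves the first bound in (4).

For fixed $z$, choose $\boldsymbol\Delta$ parallel to $\hat{\mathbf S}(z)$. Jensen's inequality yields

$$\lambda\|\hat{\mathbf S}(z)\|_F\le\log(1/p(z))+2\lambda^2\Lambda^2\tau.$$

Since $B\le nJ\le\tau$, we may take $\lambda=\sqrt{B/\tau}/(4\Lambda)$ and obtain

$$\|\hat{\mathbf S}(z)\|_F\lesssim\sqrt{\tau/B}\,\big(B+\log(1/p(z))\big).$$

This proves the last assertion of the lemma. There are at most $2^B$ states, so $\Pr[\log(1/p(Z))>B+s]\le e^{-s}$. The second bound in (4) follows.

*Two distant squares.* Let $\mathcal A$ and $\mathcal A'$ be the sets of sensors in two dyadic squares of side $r\ge2$ that do not touch, even at a corner. Their distance exceeds $r$. Fix $\mathbf w\in\mathbb R^J$, and put $\mathbf g:=\mathbf X_{\mathcal A'}^T\mathbf w_{\mathcal A'}$, where subscripts select rows. We claim that

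$$E\big\|E[\mathbf X_{\mathcal A}\mathbf R\mathbf g\mid Z]\big\|^2\lesssim\tau Mmr\,\|\mathbf w_{\mathcal A'}\|^2.\tag{7}$$

By scaling, assume $\|\mathbf w_{\mathcal A'}\|=1$, so that $\mathbf g$ is standard Gaussian. Cut the block into $O(\tau/r)$ intervals of length at most $r/2$. Let $\mathbf R^\circ$ consist of the entries of $\mathbf R$ that join different intervals. By F1,

$$E\|\mathbf X_{\mathcal A}\mathbf R^\circ\mathbf g\|^2=mr^2\|\mathbf R^\circ\|_F^2\lesssim\tau mr.$$

The remaining part is $\sum_i\boldsymbol\psi_i$, where $\boldsymbol\psi_i:=\mathbf X_{\mathcal A,i}\mathbf R_i\mathbf g_i$ involves only interval $i$.

Reveal the states $Z^{(i)}$ at the ends of all intervals, which can only increase the second moment of the conditional mean. Specifying these states constrains the data of each interval separately. The conditional mean of $\boldsymbol\psi_i$ is therefore $E[\boldsymbol\psi_i\mid Z^{(i-1)},Z^{(i)}]$. These vectors are martingale differences, hence orthogonal. It remains to bound the second moment of each by $O(Mmr^2)$.

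Fix $Z^{(i-1)}$. Let $\mathcal A^+$ be the set of sensors within distance $r/2$ of $\mathcal A$, so that $|\mathcal A^+|\le4mr^2$. Let $\mathcal F$ be generated by $Z^{(i)}_{\mathcal A^+}$ and all samples of the interval taken outside $\mathcal A$. Put $\hat{\mathbf X}:=E[\mathbf X_{\mathcal A,i}\mid\mathcal F]$. Because information travels one hop per sample, two properties hold:

- The states outside $\mathcal A^+$ do not depend on $\mathbf X_{\mathcal A,i}$. Thus $Z^{(i)}$ is $\mathcal F$-measurable, as is $\mathbf g_i$.
- The states in $\mathcal A^+$ depend only on samples within distance $r$ of $\mathcal A$. The same is then true of $\hat{\mathbf X}$, which is therefore independent of $\mathbf g_i$.

Consequently,

$$E\|E[\boldsymbol\psi_i\mid Z^{(i)}]\|^2\le E\|\hat{\mathbf X}\mathbf R_i\mathbf g_i\|^2=E\|\hat{\mathbf X}\mathbf R_i\|_F^2\le\Lambda^2E\|\hat{\mathbf X}\|_F^2.$$

By the Jensen argument above, a standard Gaussian vector conditioned on an event of probability $p$ has a mean of squared norm at most $2\log(1/p)$. Apply this with the outside samples fixed. The state of $\mathcal A^+$ has at most $4Mmr^2$ bits of entropy, so $E\|\hat{\mathbf X}\|_F^2\le8Mmr^2$. This proves (7).

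*Summing over scales.* We use the dyadic pairing of the fast multipole method [15]. Call $(j,k)$ *near* if the dyadic squares of side 2 containing $j$ and $k$ touch or coincide. Every other pair belongs to exactly one product $\mathcal A\times\mathcal A'$ of nontouching dyadic squares of equal side whose parents touch. That side $r$ lies in $\{2,4,\dots,n/4\}$, and each square has at most 36 partners.

Split $\hat{\mathbf S}$ accordingly into a near part and parts $\hat{\mathbf S}_r$, and let $\|\mathbf w\|=1$. Each sensor is near at most $36m$ sensors. The first bound in (4), applied row by row, gives $E\|\hat{\mathbf S}_{\rm near}\mathbf w\|^2\lesssim\tau m$. Summing (7) gives $E\|\hat{\mathbf S}_r\mathbf w\|^2\lesssim\tau Mmr$. By Minkowski's inequality,

$$\big(E\|\hat{\mathbf S}\mathbf w\|^2\big)^{1/2}\lesssim\sqrt{\tau m}+\sum_r\sqrt{\tau Mmr}\lesssim\sqrt{\tau Mmn}=\sqrt{\tau G}.$$

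This is the third bound in (4). □

### D. Proof of Lemma 3

It suffices to bound the likelihood ratio from below. One-sided bounds have been combined with matrix martingales for adaptive quantum measurements in [16]. Here the lower bound comes from the Gibbs variational principle, with a Gaussian trial posterior that follows the martingale.

Put $v:=N\eta$. Since $G\ge\sqrt J$ and $J\le B\le G\sqrt J$,

$$v\sqrt J\le vG\le\frac{\kappa_0}{\log J},\qquad vB\le\frac{\sqrt J}{\log J},\qquad v^2B\le\frac1{\log^2J}.\tag{8}$$

*Step 1: Stopping.* Let $\mathbf Y_b:=\sum_{i\le b}\mathbf A_i$, so that $E\|\mathbf Y_b\|_F^2\le vB$. Let $\nu$ be the first $b$ with $\|\mathbf Y_b\|>1/40$, or $N$ if there is none.

The matrix Freedman inequality [17] states that a symmetric $J\times J$ martingale starting at zero, with increments of norm at most $a$ and predictable quadratic variation of norm at most $\sigma^2$, satisfies

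$$\Pr[\max_b\|\mathbf Y_b\|\ge s]\le2J\exp\Big(-\frac{s^2/2}{\sigma^2+as/3}\Big).$$

With $\sigma^2=vG$ and $\kappa_0$ small enough, this gives $\Pr[\nu<N]\le2/J$.

*Step 2: A variational functional.* Define the fourth-order tensors

$$\mathsf k_b:=E_{b-1}[\mathbf A_b\otimes\mathbf A_b],\qquad\mathsf K_b:=\sum_{i\le b}\mathsf k_i.$$

As an operator on matrices, $\mathsf k_b$ is positive semidefinite, with norm at most $\eta$ and trace at most $\eta B$. Hence

$$\|\mathsf k_b\|_F\le\eta\sqrt B,\qquad\|\mathsf K_b\|_F\le v\sqrt B.\tag{9}$$

Write $\gamma_{\boldsymbol\Sigma}:=\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $\mathbf W:=\mathbf c\mathbf c^T-\mathbf I$, and set

$$q(\mathsf K;\boldsymbol\Sigma):=\tfrac12\Big\langle\mathsf K,\int\mathbf W\otimes\mathbf W\,d\gamma_{\boldsymbol\Sigma}\Big\rangle.$$

This is linear in $\mathsf K$ and quadratic in $\boldsymbol\Sigma$, with

$$q(\mathbf A\otimes\mathbf A;\boldsymbol\Sigma)=\tfrac12\langle\boldsymbol\Sigma-\mathbf I,\mathbf A\rangle^2+\operatorname{tr}(\boldsymbol\Sigma\mathbf A\boldsymbol\Sigma\mathbf A).\tag{10}$$

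Let $D(\boldsymbol\Sigma):=\frac12(\operatorname{tr}\boldsymbol\Sigma-J-\log\det\boldsymbol\Sigma)$ be the divergence of $\gamma_{\boldsymbol\Sigma}$ from $\gamma_{\mathbf I}$, and define

$$F_b(\boldsymbol\Sigma):=\langle\boldsymbol\Sigma-\mathbf I,\mathbf Y_b\rangle-q(\mathsf K_b;\boldsymbol\Sigma)-D(\boldsymbol\Sigma).$$

Let $\boldsymbol\Sigma_b$ maximize $F_b$ over the set $\mathcal S$ of symmetric matrices with $\|\boldsymbol\Sigma-\mathbf I\|\le1/2$. Denote the maximum by $\Phi_b$, so that $\Phi_0=0$.

*Step 3: The maximizer is interior.* On $\mathcal S$, the gradient of $q(\mathsf K_b;\cdot)$ is

$$\mathsf K_b(\boldsymbol\Sigma-\mathbf I)+2\sum_{i\le b}E_{i-1}[\mathbf A_i\boldsymbol\Sigma\mathbf A_i],$$

with $\boldsymbol\Sigma$ held fixed inside the expectations. The first term has Frobenius norm at most $v\sqrt J/2$. The second is positive semidefinite, with norm at most $3vG$ and trace at most $3vB$. By (8), the gradient has norm $O(1/\log J)$ and squared Frobenius norm $O(vB)$.

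For $b<\nu$ and large $J$, the matrix $\mathbf H:=\mathbf Y_b-\nabla q(\mathsf K_b;\boldsymbol\Sigma_b)$ therefore has norm at most $1/20$. The first-order optimality condition for $\boldsymbol\Sigma_b$ on the convex set $\mathcal S$ is also the condition for maximizing the strictly concave function $\langle\boldsymbol\Sigma,\mathbf H\rangle-D(\boldsymbol\Sigma)$ on $\mathcal S$. The unconstrained maximizer of that function is $(\mathbf I-2\mathbf H)^{-1}$, which lies within $1/9$ of $\mathbf I$. It must equal $\boldsymbol\Sigma_b$. Thus, for $b<\nu$,

$$\nabla F_b(\boldsymbol\Sigma_b)=\mathbf 0,\quad\|\boldsymbol\Sigma_b-\mathbf I\|\le\tfrac19,\quad\|\boldsymbol\Sigma_b-\mathbf I\|_F^2\lesssim\|\mathbf Y_b\|_F^2+vB.\tag{11}$$

*Step 4: The drift.* On the event $b\le\nu$, write $\boldsymbol\Sigma:=\boldsymbol\Sigma_{b-1}$, $\mathbf A:=\mathbf A_b$ and $\tilde{\mathbf A}:=\boldsymbol\Sigma^{1/2}\mathbf A\boldsymbol\Sigma^{1/2}$. Take $\boldsymbol\Delta:=2\boldsymbol\Sigma\mathbf A\boldsymbol\Sigma$. Then $\boldsymbol\Sigma+\boldsymbol\Delta\in\mathcal S$, $E_{b-1}\boldsymbol\Delta=\mathbf 0$, and

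$$\langle\boldsymbol\Delta,\mathbf A\rangle=2\|\tilde{\mathbf A}\|_F^2,$$

$$D(\boldsymbol\Sigma+\boldsymbol\Delta)-D(\boldsymbol\Sigma)-\langle\nabla D(\boldsymbol\Sigma),\boldsymbol\Delta\rangle=\operatorname{tr}\tilde{\mathbf A}-\tfrac12\log\det(\mathbf I+2\tilde{\mathbf A})=\|\tilde{\mathbf A}\|_F^2+O(a\|\mathbf A\|_F^2).$$

Expand $F_b(\boldsymbol\Sigma+\boldsymbol\Delta)\le\Phi_b$, using $\nabla F_{b-1}(\boldsymbol\Sigma)=\mathbf 0$, to obtain

$$E_{b-1}\Phi_b-\Phi_{b-1}\ge E_{b-1}\|\tilde{\mathbf A}\|_F^2-q(\mathsf k_b;\boldsymbol\Sigma)-E_{b-1}q_2(\boldsymbol\Delta)-O(a\eta B).$$

Here $q_2$ is the homogeneous quadratic part of $q(\mathsf K_b;\cdot)$:

$$q_2(\boldsymbol\Delta)=\tfrac12\sum_{i,j,k,l}(\mathsf K_b)_{ijkl}\,(\Delta_{ij}\Delta_{kl}+\Delta_{ik}\Delta_{jl}+\Delta_{il}\Delta_{jk}).$$

By (10), the term $E_{b-1}\|\tilde{\mathbf A}\|_F^2$ cancels against part of $q(\mathsf k_b;\boldsymbol\Sigma)$. What is left is

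$$-\tfrac12E_{b-1}\langle\boldsymbol\Sigma-\mathbf I,\mathbf A\rangle^2\ge-\tfrac\eta2\|\boldsymbol\Sigma-\mathbf I\|_F^2.$$

The tensor $\mathsf K_b$ is predictable, and the linear map $\mathbf A\mapsto\boldsymbol\Delta$ has norm at most 3. By Cauchy–Schwarz and (9),

$$|E_{b-1}q_2(\boldsymbol\Delta)|\le\tfrac32\|\mathsf K_b\|_F\,\|E_{b-1}[\boldsymbol\Delta\otimes\boldsymbol\Delta]\|_F\lesssim v\eta B.$$

Summing over $b\le\nu$, and using (11) and (8), gives

$$E\Phi_\nu\ge-C(v^2B+avB)\ge-C'/\log^2J.\tag{12}$$

*Step 5: Back to the likelihood.* Let $u_b:=\langle\mathbf W,\mathbf A_b\rangle$. On $\mathcal C$ we have $|u_b|\le\zeta:=5Ja\lesssim J^{-1/2}$. Thus $L_b$ is a positive martingale of mean one, and $\log(1+u_b)\ge u_b-(\frac12+\zeta)u_b^2$. With $\boldsymbol\Sigma:=\boldsymbol\Sigma_\nu$, it follows that $L_\nu\ge\int_{\mathcal C}e^f\,d\gamma_{\boldsymbol\Sigma}$, where

$$f:=\sum_{b\le\nu}\big(u_b-(\tfrac12+\zeta)u_b^2\big)+\log\frac{d\gamma_{\mathbf I}}{d\gamma_{\boldsymbol\Sigma}}.$$

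The chi-square Chernoff bound gives $\gamma_{\boldsymbol\Sigma}(\mathcal C^c)\le e^{-J/4}$ for every $\boldsymbol\Sigma\in\mathcal S$. Also,

$$\|f\|_{L^2(\gamma_{\boldsymbol\Sigma})}\lesssim J\|\mathbf Y_\nu\|_F+J^2\sum_b\|\mathbf A_b\|_F^2+J,$$

and the right side has expectation $O(J^3)$. Apply Jensen's inequality under $\gamma_{\boldsymbol\Sigma}$ conditioned on $\mathcal C$, and remove the conditioning by Cauchy–Schwarz:

$$E\log L_\nu\ge E\int f\,d\gamma_{\boldsymbol\Sigma}-O(J^3e^{-J/8}).$$

Let $\hat{\mathsf K}:=\sum_{b\le\nu}\mathbf A_b\otimes\mathbf A_b$. Since $\|\int\mathbf W\otimes\mathbf W\,d\gamma_{\boldsymbol\Sigma}\|_F\le\|\boldsymbol\Sigma-\mathbf I\|_F^2+2\|\boldsymbol\Sigma\|_F^2\le5J$,

$$\int f\,d\gamma_{\boldsymbol\Sigma}\ge\Phi_\nu-2\zeta\,q(\mathsf K_\nu;\boldsymbol\Sigma)-5J\|\hat{\mathsf K}-\mathsf K_\nu\|_F.$$

By (5) and (10), $q(\mathsf K_\nu;\boldsymbol\Sigma)\lesssim vB$, so the middle term is $O(1/\log J)$. Orthogonality of martingale increments gives $E\|\hat{\mathsf K}-\mathsf K_\nu\|_F^2\le a^2vB\lesssim J^{-5/2}$. Together with (12), these bounds show that $-E\log L_\nu\lesssim1/\log J$.

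Finally, Pinsker's inequality yields

$$\tfrac12E|L_N-1|=E(1-L_N)_+\le\sqrt{-\tfrac12E\log L_\nu}+\Pr[\nu<N]\lesssim(\log J)^{-1/2}.\qquad\square$$

### E. Proof of Proposition 2

We may assume that $J$ is large. We may also fix the seed, since all bounds are uniform in it. Let $T_0$ be the right side of (6), and set $N:=\lceil T_0/\tau\rceil$. Extend the algorithm to time $N\tau$ by freezing its states. As $T_0\ge\tau$,

$$N\tau\rho^2\le\frac{2\kappa}{G\log J}\le\frac2{\sqrt J\log J}.\tag{13}$$

Let $\boldsymbol\Gamma$ be either $\mathbf I$, or $\mathbf c\mathbf c^T$ with $\mathbf c\in\mathcal C$. In both cases $\|\boldsymbol\Gamma\|_F\le4J$.

*Independent blocks.* By F1, F2 and (13), making the $N$ blocks independent changes the law of the data by $O(\rho J\sqrt N)=O((\log J)^{-1/2})$ in TV. For fixed $\boldsymbol\Gamma$, the states at the ends of the blocks then form a Markov chain.

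*Linearization.* Put $\mathbf V:=\rho\boldsymbol\Gamma\otimes\mathbf R$, so that $\|\mathbf V\|_F^2\lesssim\rho^2J^2\tau\lesssim J^{-5/2}$. Let $\ell$ be the density of one block relative to pure noise, and let $E_0$ denote expectation under pure noise. Set $\ell_1:=\frac\rho2\langle\boldsymbol\Gamma,\mathbf S\rangle$. Gaussian integration gives

$$E_0\ell^2=\det(\mathbf I-\mathbf V^2)^{-1/2},\qquad E_0[\ell\ell_1]=E_0\ell_1^2=\tfrac12\|\mathbf V\|_F^2.$$

Therefore

$$E_0(\ell-1-\ell_1)^2=\det(\mathbf I-\mathbf V^2)^{-1/2}-1-\tfrac12\|\mathbf V\|_F^2\lesssim(\rho^2J^2\tau)^2.\tag{14}$$

Fix a block and its starting state, and use the notation of Lemma 2. The event $\mathcal E:=\{p(Z)\ge e^{-2B}\}$ fails with probability at most $e^{-B}$ under pure noise. Define

$$\mathbf S':=\hat{\mathbf S}1_{\mathcal E}-E_0[\hat{\mathbf S}1_{\mathcal E}].$$

Then $\rho\|\mathbf S'\|_F\lesssim J^{-3/2}$. For every $\boldsymbol\Delta$ we have $E_0\langle\mathbf S',\boldsymbol\Delta\rangle^2\le E_0\langle\hat{\mathbf S},\boldsymbol\Delta\rangle^2$, so $\mathbf S'$ inherits all three bounds in (4).

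The fourth moment of a centered Gaussian quadratic form is at most 15 times its squared variance. By Cauchy–Schwarz,

$$E_0\langle\boldsymbol\Gamma,\hat{\mathbf S}-\mathbf S'\rangle^2\lesssim J^2\tau e^{-B/2}.\tag{15}$$

Replace the transition law $p(z)E_0[\ell\mid Z=z]$ by

$$\tilde p_{\boldsymbol\Gamma}(z):=p(z)\big(1+\tfrac\rho2\langle\boldsymbol\Gamma,\mathbf S'(z)\rangle\big).$$

This is a probability law, and the factor in parentheses lies in $[1/2,3/2]$. By (14) and (15), the chi-square divergence of the original transition from the new one is $O(\rho^2J^2\tau\cdot J^{-5/2})$, uniformly in the starting state. The chain rule and (13) then bound the Kullback–Leibler divergence between the two chains by $O(1/J)$. Their TV distance is $O(J^{-1/2})$.

*Comparing the two models.* Let $\mathbb Q$ be the law of the linearized chain for $\boldsymbol\Gamma=\mathbf I$. Let $\mathbf S'_b$ be the value of $\mathbf S'$ in block $b$, and put

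$$\mathbf A_b:=\frac{(\rho/2)\,\mathbf S'_b}{1+(\rho/2)\operatorname{tr}\mathbf S'_b}.$$

The linearized chain for $\boldsymbol\Gamma=\mathbf c\mathbf c^T$ has density $\prod_b(1+\langle\mathbf c\mathbf c^T-\mathbf I,\mathbf A_b\rangle)$ relative to $\mathbb Q$. Under $\mathbb Q$,

$$E_{b-1}\mathbf A_b=\mathbf 0,\qquad E_{b-1}\langle\mathbf A_b,\boldsymbol\Delta\rangle^2\le\tfrac{\rho^2}2E_0\langle\mathbf S'_b,\boldsymbol\Delta\rangle^2,\qquad\|\mathbf A_b\|_F\lesssim J^{-3/2}.$$

Hence (5) holds with $\eta=C\rho^2\tau$. For small enough $\kappa$, (13) gives $N\eta\le\kappa_0/(G\log J)$. By Lemma 3, the mixture over $\mathbf c\in\mathcal C$ is within $O((\log J)^{-1/2})$ of $\mathbb Q$ in TV.

Since $\Pr[\mathbf c\notin\mathcal C]\le e^{-J/4}$, the triangle inequality completes the proof. □
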